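\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Osc}{\mathbf{Osc}}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\Law}{\mathbf{Law}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title[Limit laws of the double-indexed Hill process]{Necessary and sufficient conditions for the limit laws of the double-indexed Hill process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_{1,n}\leq\dots\leq X_{n,n}$ be an ordered sample from a distribution function $F$ with extreme value index $\gamma\geq0$. Lo and Ngom gave sufficient conditions for the consistency, and for the Gaussian and non-Gaussian limit laws, of
\[
T_n(f,s)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right)^s .
\]
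For a class of weights $f$ containing all powers, and for any given intermediate sequence $k$, we replace them by deterministic conditions that are necessary and sufficient. We then find the distributions for which every intermediate sequence may be used. Let $f(j)=j^\tau$ and $s\neq1$. For $\tau>s-1$, consistency is equivalent to a von Mises condition in $L^{s\vee1}$. For $s>1/2$ and $\tau>s-1/2$, consistency together with the Gaussian limit law is equivalent to the classical von Mises condition, and both thresholds are sharp. The criteria are worked out for rounded Pareto observations.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{General introduction}

Let $X_1,X_2,\dots$ be independent copies of a random variable $X>1$ with distribution function (\textit{df}) $F$. We write $F\in D(G_\gamma)$ when the linearly normalized maxima converge in law to $G_\gamma(x)=\exp(-(1+\gamma x)^{-1/\gamma})$. A sequence of integers $k=k(n)$ is \emph{intermediate} if $k\to\infty$ and $k/n\to0$. To estimate $\gamma$, Lo and Ngom \cite{LN} introduced the process
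\begin{equation}\label{T}
T_n(f,s)=\sum_{j=1}^{k}f(j)\left(\log X_{n-j+1,n}-\log X_{n-j,n}\right)^s ,
\end{equation}
indexed by a weight function $f$ and an exponent $s>0$. The choice $f(j)=j$, $s=1$ gives $k$ times Hill's estimator \cite{Hill}. Put
\[
g_s=\Gamma(s+1),\qquad a_n(f,s)=g_s\sum_{j=1}^kf(j)j^{-s},\qquad \sigma_n^2(f,s)=\sum_{j=1}^kf(j)^2j^{-2s}.
\]
For $\gamma>0$, Theorem 2 of \cite{LN} gives conditions for
\begin{equation}\label{cons}
\left(T_n(f,s)/a_n(f,s)\right)^{1/s}\to_{\PP}\gamma .
\end{equation}
The main result of that paper, Theorem 3, gives conditions for
\begin{equation}\label{LNlaw}
\frac{T_n(f,s)-\gamma^sa_n(f,s)}{\gamma^s\sigma_n(f,s)}\leadsto
\begin{cases}
\mathcal N(0,g_{2s}-g_s^2)&\text{if }\sigma_n\to\infty,\\[2pt]
\sigma_\infty^{-1}\sum_{j\geq1}f(j)j^{-s}(E_j^s-g_s)&\text{if }\sigma_n\to\sigma_\infty<\infty,
\end{cases}
\end{equation}
where the $E_j$ are independent standard exponential variables. Both theorems have versions for $\gamma=0$. The proofs, written for $s\geq1$, bound the error in each spacing by the suprema $p_n$ and $b_n$ of the two functions in Karamata's representation. The hypothesis (H2a) of \cite{LN} asks that the sum of these bounds tend to zero. When $p_n=0$, it reads $b_na_n(f,s)\to0$.

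Much is known for $s=1$. Mason \cite{Mason} proved that Hill's estimator converges in probability to $\gamma>0$ along all intermediate sequences if and only if $F\in D(G_\gamma)$. Its asymptotic normality is studied in \cite{CM,HT,dHR}. With a suitable deterministic centering, it holds under the von Mises condition, but Cs\"org\H{o} and Viharos \cite{CV} showed that it does not hold on the whole of $D(G_\gamma)$. Weighted sums with $s=1$ are treated in \cite{BDGS,LD,LDD}.

For $s\neq1$, the later papers \cite{LND,NDFL} apply \eqref{T} to particular smooth families. Kevei, Oluoch and Viharos \cite{KOV} consider powers of the log-excesses over $X_{n-k,n}$, which form a different statistic. Sums of powers of all the spacings of a sample with a density go back at least to Weiss \cite{Weiss}; see also \cite{BPY}. Converse theorems for von Mises conditions are known for the densities of extremes, by Sweeting \cite{Sw} and Falk and Marohn \cite{FM}. We know of no necessary condition for \eqref{cons} or \eqref{LNlaw} when $s\neq1$.

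\subsection{Motivation and scope}

When $s\neq1$, the sum \eqref{T} is not linear in the order statistics. It is sensitive to the quantile function at the scale of a single spacing, which regular variation does not control. We determine how much control is needed.

For a given sequence $k$, Theorem \ref{th1} characterizes consistency. Theorem \ref{th2} characterizes the limit laws of the process, Gaussian or not. These are the necessary and sufficient versions of the two theorems of \cite{LN}. Theorems \ref{th3} and \ref{th4} concern all intermediate sequences at once. Theorem \ref{th3} is the analogue of Mason's theorem, with an integrated von Mises condition in place of regular variation. Theorem \ref{th4} shows that the classical von Mises condition gives the limit laws for every $s>0$, with no rate and no restriction on $k$. It also shows when that condition is necessary.

As in \cite{LN}, we take $\gamma\geq0$. Unlike that paper, we ask the weights to be \emph{regular}:
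\[
f>0\quad\text{and}\quad\sup_{j\geq1}\ j\left|\log\frac{f(j+1)}{f(j)}\right|<\infty .
\]
This covers $f_\tau(j)=j^\tau$ for all real $\tau$, and so the Diop--Lo class to which the theorems of \cite{LN} are applied. Subsection \ref{sharp} shows that some restriction on $f$ is unavoidable in Theorem \ref{th4}.

Two classical ideas enter the proofs. The first is the Radon--Riesz principle: weak convergence, together with convergence of a strictly convex functional, forces strong convergence. The second is the Efron--Stein inequality. Variance inequalities of this kind were applied to order statistics and to Hill's estimator by Boucheron and Thomas \cite{BT1,BT2}.

\subsection{Basic facts from extreme value theory}

Let $Q(x)=\log F^{-1}(1-e^{-x})$ for $x>0$, and let $\mu$ be the measure with $\mu[x,y)=Q(y)-Q(x)$. If $F\in D(G_\gamma)$ with $\gamma\geq0$, there is a positive $C^1$ function $a$ such that
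\begin{equation}\label{doa}
(\log a)'(x)\to0,\qquad \frac{Q(x+h)-Q(x)}{a(x)}\to h\qquad(x\to\infty),
\end{equation}
locally uniformly in $h$; see \cite[Section 3.5]{dHF} and \cite[Section 1.3]{BGT}. We fix such a function, and take $a\equiv\gamma$ when $\gamma>0$. Put
\[
H(x)=Q(x)-\int_1^xa(y)\,dy,\qquad \nu(dx)=\frac{\mu(dx)}{a(x)},\qquad q=\frac{Q'}{a}\quad\text{a.e.}
\]
By \eqref{doa}, the translates $\nu(x+\cdot)$ converge vaguely to Lebesgue measure $\lambda$ as $x\to\infty$.

Let $Z_1>\dots>Z_n$ be an ordered standard exponential sample. We may assume that $\log X_{n-j+1,n}=Q(Z_j)$. Put
\[
x_j=\log(n/j),\qquad I_j=[Z_{j+1},Z_j),\qquad E_j=j(Z_j-Z_{j+1}),\qquad u_j=ne^{-Z_j}.
\]
We use three standard facts.
\begin{itemize}
\item By the R\'enyi--Malmquist representation, $E_1,\dots,E_k$ are independent standard exponential variables, independent of $Z_{k+1}$.
\item Under the conditional law $\PP_z$ given $Z_{k+1}=z$, the points $u_1,\dots,u_k$ form an ordered uniform sample on $(0,ne^{-z})$.
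\item By Stirling's formula, the density of $\sqrt k(Z_{k+1}-x_k)$ converges locally uniformly to the standard normal density. In particular $(u_{k+1}-k)/\sqrt k\leadsto\mathcal N(0,1)$.
\end{itemize}

\section{Our results}

Unless stated otherwise, $F\in D(G_\gamma)$ with $\gamma\geq0$, $k$ is intermediate, $f$ is regular and $s>0$. We often drop $(f,s)$ from the notation. Define
\[
\alpha_j=a(x_j),\qquad w_j=f(j)j^{-s}\alpha_j^s,\qquad A_n=\sum_{j=1}^kw_j,\qquad \Sigma_n^2=\sum_{j=1}^kw_j^2,
\]
\[
S_n=\sum_{j=1}^kw_jE_j^s,\qquad L_n=\frac{S_n-g_sA_n}{\Sigma_n}.
\]
Note that $\Sigma_n^2(f,s)=A_n(f^2,2s)$. For $\gamma>0$ we have $g_sA_n=\gamma^sa_n$ and $\Sigma_n=\gamma^s\sigma_n$.

Our conditions involve two deterministic quantities. The first is the oscillation
\[
\omega_j=\osc(H,[x_{j+1},x_j])=\sup\{|H(x)-H(y)|:\ x,y\in[x_{j+1},x_j]\}.
\]
For $\gamma>0$, it is the oscillation of $\log(t^\gamma F^{-1}(1-t))$ over $j/n\leq t\leq(j+1)/n$. The second is
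\[
m_k(z)=\EE_zT_n=\sum_{j=1}^kf(j)\,\EE\Big\{Q\Big(z+\sum_{i=j}^k\frac{E_i}i\Big)-Q\Big(z+\sum_{i=j+1}^k\frac{E_i}i\Big)\Big\}^s .
\]

If $Y_n'$ is tight, we write $Y_n\approx Y_n'$ when, along every subsequence on which $Y_n'$ converges in law, $Y_n$ converges to the same law. Given centering constants $c_n=c_n(f,s)$, consider the following statements.

\medskip
\noindent$\Osc(f,s)$: for every $c>0$, $\displaystyle\sum_{j\leq k+c\sqrt k}f(j)\,\omega_j^s=o(A_n)$.

\medskip
\noindent$\Bias(f,s)$: the functions $y\mapsto\{m_k(x_k+y/\sqrt k)-c_n\}/\Sigma_n$ tend to zero in Lebesgue measure on every bounded interval.

\medskip
\noindent$\Law(f,s)$: $(T_n-c_n)/\Sigma_n\approx L_n$.

\medskip
For $\gamma>0$ and $c_n=\gamma^sa_n(f,s)$, the statement $\Law(f,s)$ is exactly \eqref{LNlaw}; see Subsection \ref{remarks}. We begin with consistency.

\begin{theorem}\label{th1}
Let $s\neq1$. The following are equivalent:
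\[
\mathrm{(i)}\ \ T_n/A_n\approx S_n/A_n;\qquad \mathrm{(ii)}\ \ \Osc(f,s);\qquad \mathrm{(iii)}\ \ T_n-S_n=o_{\PP}(A_n).
\]
In particular, if $\gamma>0$ and $a_n(f,s)\to\infty$, then \eqref{cons} holds if and only if $\Osc(f,s)$ holds.
\end{theorem}

\begin{theorem}\label{th2}
(A) Let $s>0$ and assume $\Osc(f^2,2s)$. Then
\begin{equation}\label{expansion}
T_n=m_k(Z_{k+1})+\Sigma_nL_n+o_{\PP}(\Sigma_n),
\end{equation}
where the first two terms on the right are independent. For any constants $c_n$, each of $\Law(f,s)$ and $\Bias(f,s)$ is equivalent to
\begin{equation}\label{strong}
(T_n-c_n)/\Sigma_n=L_n+o_{\PP}(1).
\end{equation}

\noindent(B) Let $\mathcal T$ be a set of pairs $(f,s)$, with $f$ regular and $s>1/2$, which is stable under $(f,s)\mapsto(f^2,2s)$. Let $c_n(f,s)\sim g_sA_n(f,s)$ for each pair. Then $\Law(f,s)$ holds for all $(f,s)\in\mathcal T$ if and only if $\Osc(f^2,2s)$ and $\Bias(f,s)$ hold for all $(f,s)\in\mathcal T$.
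\end{theorem}

Part (B) applies to the Diop--Lo index set $\{(f_\tau,s):\tau>0,\ s\geq1\}$. It also applies to the family $\{(f_s,s):s\geq1\}$ of minimum variance estimators singled out in \cite{LN}.

To treat all intermediate sequences together, we need a scale of von Mises conditions. The first is
\begin{equation}
|\nu-\lambda|\big([x,x+1)\big)\to0\qquad(x\to\infty).\tag{$M_1$}
\end{equation}
For $1<p\leq\infty$, the condition is that $Q$ be locally absolutely continuous on a half-line and that
\begin{equation}
\|q-1\|_{L^p[x,x+1]}\to0\qquad(x\to\infty).\tag{$M_p$}
\end{equation}
These conditions become stronger as $p$ grows. For $\gamma>0$, $(M_\infty)$ is the classical von Mises condition: $F$ ultimately has a density $F'$ with $yF'(y)/(1-F(y))\to1/\gamma$.

\begin{theorem}\label{th3}
Let $f=f_\tau$, $s\neq1$ and $\tau>s-1$.

\noindent(A) We have $T_n/A_n\to_{\PP}g_s$ along every intermediate sequence if and only if $(M_{s\vee1})$ holds.

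\noindent(B) Let $s>1$ and $\gamma>0$, and make no domain of attraction assumption on $F$. Then \eqref{cons} holds along every intermediate sequence if and only if $(M_s)$ holds with $a\equiv\gamma$.
\end{theorem}

\begin{theorem}\label{th4}
(A) Assume $(M_\infty)$. For every regular $f$, every $s>0$ and every intermediate sequence, \eqref{strong} holds with $c_n=m_k(x_k)$, and $m_k(x_k)\sim g_sA_n$.

\noindent(B) Conversely, fix one pair $(\tau,s)$ with $s>1/2$, $s\neq1$ and $\tau>s-1/2$. Suppose that, along every intermediate sequence, $\Law(f_\tau,s)$ holds with some constants $c_n\sim g_sA_n$. Then $(M_\infty)$ holds.
\end{theorem}

\subsection{General remarks on the conditions}\label{remarks}

By \eqref{doa},
\[
\varepsilon_n:=\sup_{x\geq x_k-1}\Big\{|(\log a)'(x)|+\frac{\osc(H,[x,x+1])}{a(x)}\Big\}\to0 .
\]
Hence $w_{j+1}/w_j=1+O(1/j)$. There is also a constant $b$ such that, for large $n$ and $i,j\leq2k$,
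\begin{equation}\label{weights}
\frac{f(j)}{f(i)}\vee\frac{w_j}{w_i}\leq\Big(\frac ij+\frac ji\Big)^b,\qquad jw_j\leq CA_n,\qquad jw_j^2\leq C\Sigma_n^2 .
\end{equation}

Let $\gamma>0$. If $\sigma_n\to\infty$, then $\max_{j\leq k}w_j=o(\Sigma_n)$ by \eqref{weights}, and Lindeberg's theorem applies to $L_n$. Otherwise the series in \eqref{LNlaw} converges in $L^2$. In both cases $L_n$ has the limit shown in \eqref{LNlaw}, as announced. In the same way, $a_n\to\infty$ gives $\Sigma_n=o(A_n)$, so that $S_n/A_n\to_{\PP}g_s$. This explains the last sentence of Theorem \ref{th1}.

For $\gamma=0$, the conditions of \cite{LN} make $\alpha_j\sim\alpha_k$ uniformly in $j\leq k$. Then $L_n$ has the same limits as above, and the conclusion of \cite{LN} is $\Law(f,s)$ for a centering $c_n\sim g_sA_n$. By keeping $\alpha_j$ inside the weights, we do not need this uniformity.

The variables $E_j$ in \eqref{strong} are the same for all $(f,s)$. So \eqref{strong} also gives the finite-dimensional laws of the process. Finally, under $(M_\infty)$ with $\gamma>0$, Theorem \ref{th4}(A) shows that \eqref{LNlaw} holds if and only if $m_k(x_k)-\gamma^sa_n=o(\sigma_n)$.

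\subsection{The Diop--Lo class}

Let $f=f_\tau$, $\rho=\tau-s$ and $\gamma\geq0$. For $i\leq j\leq k$, the ratio $w_j/w_i$ lies between $(j/i)^{\rho-s\varepsilon_n}$ and $(j/i)^{\rho+s\varepsilon_n}$. Therefore
\begin{equation}\label{orders}
\begin{aligned}
&A_n\asymp kw_k\ \text{ and }\ \Sigma_n=o(A_n)&&\text{if }\tau>s-1,\\
&\Sigma_n\asymp\sqrt k\,w_k&&\text{if }\tau>s-1/2 .
\end{aligned}
\end{equation}
The same bounds show that $L_n$ has the Gaussian limit in \eqref{LNlaw} when $\tau\geq s-1/2$, and the series limit when $\tau<s-1/2$. For two indices with $\rho,\rho'>-1/2$, the limiting covariance is
\[
\frac{\sqrt{(2\rho+1)(2\rho'+1)}}{\rho+\rho'+1}\,(g_{s+s'}-g_sg_{s'}).
\]

\subsection{Sharpness of the restrictions}\label{sharp}

In the following examples $a\equiv\gamma>0$.

\subsubsection{Theorem \ref{th3}(B) fails for $s<1$}
Take $Q(x)=\gamma x+\lceil x\rceil$, for which \eqref{doa} and $(M_1)$ are false. Since $y\mapsto y^s$ is subadditive,
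\[
0\leq T_n-S_n\leq k^{\tau\vee0}(Z_1-Z_{k+1}+1)=O_{\PP}(k^{\tau\vee0}\log k)=o_{\PP}(k^{\tau-s+1}).
\]
So \eqref{cons} holds along every intermediate sequence.

\subsubsection{Theorem \ref{th4}(B) fails for $s\leq1/2$}
Take $Q(x)=\gamma x+\sum_{1\leq m<x}2^{-m}$, which has a jump at every positive integer. For $\tau>s-1/2$,
\[
0\leq T_n-S_n\leq k^{\tau\vee0}\sum_{m\geq Z_{k+1}}2^{-ms}=o_{\PP}(k^{\tau-s+1/2}).
\]
So \eqref{LNlaw} holds along every intermediate sequence.

\subsubsection{Theorem \ref{th4}(B) fails for $\tau\leq s-1/2$}\label{bounded}
Here $\sqrt k\,w_k=o(\Sigma_n)$. The proof of Theorem \ref{th4}(A) will show that its conclusion then holds as soon as $\nu$ has a bounded density and $(M_1)$ holds.

\subsubsection{Theorem \ref{th4}(A) fails for arbitrary weights}
Take $f(j)=j^se^{\sqrt j}$, which satisfies condition (K2) of \cite{LN}. Let $\nu$ have density $1+(-1)^m/m$ on $[m,m+1)$, $m\geq2$. For even $m$ put $k=m^8$ and $n=\lfloor ke^m\rfloor$. The weights concentrate on the indices with $k-j=O(\sqrt k)$, and $A_n/\Sigma_n\asymp m^2$. With probability bounded below, nearly all the weight falls on intervals $I_j$ just to the right of $m$. The same is true for the left of $m$. Thus $(T_n-S_n)/\Sigma_n$ takes values of order $m$ and of order $-m$ with probabilities bounded below, and no centering makes $T_n/\Sigma_n$ tight.

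\subsection{Proofs}

The lemmas used here are proved in Section \ref{tech}. Put $\xi_j=j\mu(I_j)/\alpha_j$, so that $T_n=\sum_{j\leq k}w_j\xi_j^s$. Define
\[
R=T_n-S_n,\qquad V_n=\sum_{j=1}^kw_j|\xi_j-E_j|^s,
\]
\[
\Lambda_n=\sum_{j=1}^kw_j\left|\xi_j^s-E_j^s-sE_j^{s-1}(\xi_j-E_j)\right| .
\]
Put also $\delta_j=j\omega_j/\alpha_j$, so that $f(j)\omega_j^s=w_j\delta_j^s$. Under $\PP_z$ we write $u=ne^{-z}$. We call $z$ \emph{admissible} if $k/2\leq u\leq2k$, and we set $W_c=\{z:|u-k|\leq c\sqrt k\}$. For $i\leq k$, let $R^{(i)}$ be the statistic $R$ computed after deleting $Z_i$, with $k-1$ in place of $k$ and with the same numbers $\alpha_j$.

By homogeneity and continuity, for every $\eta>0$ there is a constant $C_\eta$ such that
\begin{equation}\label{elem}
|x^s-y^s|\leq\eta y^s+C_\eta|x-y|^s\qquad(x,y\geq0).
\end{equation}

Any sequence of pairs $(n,k)$ with $\min(k,n/k)\to\infty$ has a subsequence that can be completed to an intermediate sequence. So a convergence or tightness statement that is valid along every intermediate sequence holds uniformly as $\min(k,n/k)\to\infty$.

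\begin{proof}[Proof of Theorem \ref{th1}]
Under (ii), Lemma \ref{upper} gives $V_n=o_{\PP}(A_n)$, and (iii) follows from \eqref{elem}. Clearly (iii) implies (i).

Assume (i). For each $c>0$, the event $\{k+c\sqrt k+2\leq u_{k+1}\leq2k\}$ has probability bounded below. Also, the indices $j\leq2k$ with $\delta_j<\eta$ contribute at most $C\eta^sA_n$ to $\sum f(j)\omega_j^s$. By Lemma \ref{lower}, for all $c>0$ and $\eta\in(0,1)$ there is therefore a $\kappa>0$ such that, for large $n$,
\begin{equation}\label{low}
\PP\Big(V_n\wedge\Lambda_n\geq\kappa\Big\{\sum_{j\leq k+c\sqrt k}f(j)\omega_j^s-C\eta^sA_n\Big\}\Big)\geq\kappa .
\end{equation}
It is thus enough to prove that $\Lambda_n=o_{\PP}(A_n)$.

We have $V_n\leq T_n+S_n=O_{\PP}(A_n)$. So \eqref{low} shows that $\sum_{j\leq k+c\sqrt k}f(j)\omega_j^s=O(A_n)$ for each $c$. Put $\Omega_c=\{Z_{k+1}\in W_c\}$. By Lemma \ref{upper}, the sequence $T_n1_{\Omega_c}/A_n$ is bounded in $L^2$, hence uniformly integrable.

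Let $(S,1_\Omega)$ be any subsequential limit in law of $(T_n/A_n,1_{\Omega_c})$. By (i), $S$ is also a subsequential limit of $S_n/A_n$, so $\EE S=g_s$ and $\EE S^2\leq g_{2s}$. Moreover $1-\PP(\Omega)=\pi_c:=\PP(|\mathcal N(0,1)|>c)$. Hence $|\EE(S;\Omega)-g_s|\leq(g_{2s}\pi_c)^{1/2}$. Since $\EE(S_n;\Omega_c)=g_sA_n\PP(\Omega_c)$, we get
\[
\limsup_n|\EE(R;\Omega_c)|/A_n\leq C\sqrt{\pi_c},
\]
with $C$ depending only on $s$.

By convexity or concavity of $y\mapsto y^s$, the expressions inside the absolute values in $\Lambda_n$ all have the same sign. Their linear parts are negligible in mean by Lemma \ref{linear}. Therefore
\[
\limsup_n\EE(\Lambda_n;\Omega_c)/A_n\leq C\sqrt{\pi_c}.
\]
The left side is nondecreasing in $c$, and the right side tends to zero as $c\to\infty$. So the left side vanishes for every $c$, and $\Lambda_n=o_{\PP}(A_n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
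(A) We use the Efron--Stein inequality in the following form \cite[Theorem 3.1]{BLM}. If $Y$ is a square integrable function of independent variables, and $Y_i$ is a function of all of them but the $i$-th, then $\operatorname{Var}Y\leq\sum_i\EE(Y-Y_i)^2$.

Under $\PP_z$, $R$ is a symmetric function of $k$ independent points. So Lemma \ref{delete} gives, for every $\eta>0$ and large $n$,
\[
\operatorname{Var}_zR\leq\EE_z\sum_{i=1}^k(R-R^{(i)})^2\leq\eta g_{2s}\Sigma_n^2+C_\eta\EE_zV_n(f^2,2s).
\]
By Lemma \ref{upper} applied to $(f^2,2s)$, the last expectation is $o(\Sigma_n^2)$ uniformly on each $W_c$. Since $\EE_zR=m_k(z)-g_sA_n$, this proves \eqref{expansion}.

Put $B_n=(m_k(Z_{k+1})-c_n)/\Sigma_n$, which is independent of $L_n$. By \eqref{expansion}, \eqref{strong} means that $B_n\to_{\PP}0$. This is equivalent to $\Bias(f,s)$, by the convergence of the density of $\sqrt k(Z_{k+1}-x_k)$, and it implies $\Law(f,s)$. Conversely, assume $\Law(f,s)$. Along any subsequence on which $L_n$ converges in law, $L_n+B_n$ has the same limit. By independence, the characteristic function of $B_n$ then tends to $1$ near the origin. Hence $B_n\to_{\PP}0$.

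(B) Sufficiency follows from (A). For necessity, note that $\Sigma_n\leq A_n$ and $c_n/A_n\to g_s$. So $\Law$ implies statement (i) of Theorem \ref{th1} at every index of $\mathcal T$. Applying that theorem at $(f^2,2s)$, where $2s>1$, gives $\Osc(f^2,2s)$. Then (A) gives $\Bias(f,s)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
(A) Assume $(M_p)$ with $p=s\vee1$, and let $f$ be any regular weight. We have $\delta_j\leq Cj\,|\nu-\lambda|([x_{j+1},x_j))$. By H\"older's inequality, $\sum_{m\leq j<2m}\delta_j^p=o(m)$ uniformly in $m\leq2k$. By Jensen's inequality the same holds with exponent $s$. Summing over dyadic $m$ and using \eqref{weights}, we obtain
\begin{equation}\label{Mosc}
(M_{s\vee1})\ \Longrightarrow\ \sum_{j\leq2k}f(j)\omega_j^s=o(A_n).
\end{equation}
Sufficiency follows from Theorem \ref{th1} and \eqref{orders}.

Conversely, consistency, Theorem \ref{th1} and \eqref{orders} give
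\[
k^{-1}\sum_{k/4\leq j\leq k}\delta_j^s\to0\qquad\text{as }\min(k,n/k)\to\infty .
\]
Given $\eta>0$, fix any sufficiently large $x$, put $n=\lfloor ke^x\rfloor$, and let $k\to\infty$. The intervals $[x_{j+1},x_j)$ with $k/4\leq j\leq k$ cover $[x,x+1]$. Let $h_k$ be equal, on each of them, to the difference quotient of $H$ over that interval. There $|h_k|\leq2\alpha_j\delta_j$, so $\int_x^{x+1}|h_k/a|^s\leq\eta$ for large $k$. Since $h_k\to H'$ almost everywhere, Fatou's lemma gives $\int_x^{x+1}|q-1|^s\leq\eta$.

If $s>1$, the sequence $h_k$ is bounded in $L^s$ and converges to $dH$ in the sense of distributions on $(x,x+1)$. So $\mu$ is absolutely continuous there, and $(M_s)$ follows. If $s<1$, then $(1-q)_+\leq|q-1|^s$, and
\[
|\nu-\lambda|([x,x+1))=\nu[x,x+1)-1+2\int_x^{x+1}(1-q)_+\to0 .
\]

(B) Take $a\equiv\gamma$. Condition $(M_s)$ implies $F\in D(G_\gamma)$. By (A), it remains to show that consistency also implies $F\in D(G_\gamma)$. Fix $h\in(0,1]$ and put $k'=\lfloor ke^h\rfloor$. Subtracting the statements for $k'$ and $k$, we get
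\begin{equation}\label{block}
\sum_{k<j\leq k'}(j/k)^{\tau-s}(\xi_j^s-E_j^s)=o_{\PP}(k)\qquad\text{as }\min(k,n/k)\to\infty .
\end{equation}
Below, the constants do not depend on $h$. With probability tending to one, $\sum_{k<j\leq k'}\xi_j^s\leq Ckh$. By H\"older's inequality, this implies
\[
Q(Z_{k+1})-Q(Z_{k'+1})\leq\frac\gamma k\sum_{k<j\leq k'}\xi_j\leq Ch .
\]
Now $Z_{k+1}=x_k+o_{\PP}(1)$ and $Z_{k'+1}=x_k-h+o_{\PP}(1)$. Also, $x_k$ can be taken within $o(1)$ of any sequence tending to infinity. Hence $\limsup_{x\to\infty}\{Q(x+h/2)-Q(x)\}\leq Ch$. By Helly's theorem, every sequence $t_l\to\infty$ therefore has a subsequence along which $\{Q(t_l+\cdot)-Q(t_l)\}/\gamma$ converges locally uniformly to a nondecreasing Lipschitz function $Q_*$.

Let $y$ be a Lebesgue point of $Q_*'$, and put $\beta=Q_*'(y)$. Choose $k=k_l\to\infty$ so slowly that the error in this convergence is $o(1/k)$ on $[y-2,y+2]$, and put $n=\lfloor ke^{t_l+y}\rfloor$. Then
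\[
\max_{k<j\leq k'}\Big|\xi_j-j\int_{I_j}Q_*'(x-t_l)\,dx\Big|\to_{\PP}0 .
\]
By \eqref{elem} and Lemma \ref{lebesgue},
\[
\sum_{k<j\leq k'}|\xi_j^s-\beta^sE_j^s|\leq Ckh\sqrt{\theta(h)}+o_{\PP}(k),\qquad\theta(h)=\frac1h\int_{y-h}^y|Q_*'-\beta| .
\]
Comparison with \eqref{block} gives $|\beta^s-1|\leq C\sqrt{\theta(h)}$. Letting $h\to0$, we find $\beta=1$. So $Q_*$ is the identity, and $Q(t+y)-Q(t)\to\gamma y$ for all $y$ as $t\to\infty$. This says that $F\in D(G_\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
We first record a consequence of \eqref{elem}, \eqref{Mosc} and Lemmas \ref{upper} and \ref{delete}. Under $(M_{s\vee1})$, along every intermediate sequence and uniformly in admissible $z$,
\begin{equation}\label{addone}
\EE_z|R|=o(A_n),\qquad\frac1k\sum_{i=1}^k\EE_z|R-R^{(i)}|=o(A_n/k).
\end{equation}

(A) By \eqref{Mosc}, $\Osc(f^2,2s)$ holds. By \eqref{addone}, $m_k(x_k)\sim g_sA_n$. It remains to check $\Bias(f,s)$. All the estimates below are uniform in admissible $z$.

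Put $r_l(z)=m_l(z)-g_s\sum_{j\leq l}w_j$. Deleting one of $k$ independent points at random leaves $k-1$ independent points. So \eqref{addone} gives $r_k(z)-r_{k-1}(z)=o(A_n/k)$. On the other hand, conditioning on $Z_k$ gives $r_k=e+\bar r$, where
\[
e(z)=w_k\EE_z(\xi_k^s-E_k^s),\qquad\bar r(z)=\int_0^\infty k\exp(-kh)\,r_{k-1}(z+h)\,dh .
\]
By $(M_\infty)$, $|\log(\xi_k/E_k)|\leq o(1)+\varepsilon_n(1+E_k/k)$. Hence $e(z)=o(w_k)=o(A_n/k)$. The function $\bar r$ is absolutely continuous on the admissible interval, and almost everywhere
\[
\bar r'=k(\bar r-r_{k-1})=k(r_k-r_{k-1}-e)=o(A_n).
\]
For bounded $y$, it follows that
\[
m_k(x_k+y/\sqrt k)-m_k(x_k)=o(A_n/\sqrt k)=o(\Sigma_n),
\]
by the Cauchy--Schwarz inequality. Theorem \ref{th2} now gives (A).

Suppose only that $(M_1)$ holds and that $\nu$ has a bounded density. Then $(M_p)$ holds for all finite $p$, and $e(z)=O(w_k)$. The same argument applies, with an additional error $O(\sqrt k\,w_k)$. This proves the claim of \S\ref{bounded}.

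\medskip
(B) The hypothesis and \eqref{orders} imply consistency. So $(M_{s\vee1})$ holds by Theorem \ref{th3}, and \eqref{addone} is available. Put $k'=k+\lfloor\sqrt k\rfloor$, and let $R'$ be the statistic $R$ with $k'$ in place of $k$. Thus
\begin{equation}\label{window}
R'-R=\sum_{k<j\leq k'}w_j(\xi_j^s-E_j^s).
\end{equation}
In this sum $w_j\sim w_k$ uniformly. By \eqref{orders}, $\Sigma_n\asymp\sqrt k\,w_k$ for both $k$ and $k'$.

\emph{Step 1: comparison of the centerings.} Suppose that $R-d_n$ and $R'-d_n'$ are $O_{\PP}(\Sigma_n)$ for some constants $d_n,d_n'$. We claim that $R'-R=O_{\PP}(\Sigma_n)$, and that the same implication holds with $o_{\PP}$ throughout.

Draw $z$ uniformly from $[x_k,x_k+k^{-1/2}]$. Then draw $k'$ independent points, each distributed as $z$ plus a standard exponential variable. Compute $\tilde R'$ from all these points and $\tilde R$ from the first $k$ drawn, with threshold $z$ in both cases. The densities of $\sqrt k(Z_{k+1}-x_k)$ and $\sqrt k(Z_{k'+1}-x_k)$ are bounded below on $[0,1]$. So the laws of $\tilde R$ and $\tilde R'$ are bounded by constant multiples of the laws of $R$ and $R'$. Thus $\tilde R-d_n$ and $\tilde R'-d_n'$ satisfy the assumed bounds.

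Now add the points one at a time. Since \eqref{addone} holds along every intermediate sequence, it holds uniformly over the sizes between $k$ and $k'$. Hence
\[
\EE|\tilde R'-\tilde R|\leq\sqrt k\;o(A_n/k)=o(\Sigma_n).
\]
So $d_n'-d_n$ is $O(\Sigma_n)$, respectively $o(\Sigma_n)$, and the claim follows.

Since $L_n$ is tight, the hypothesis of (B) puts us in the $O_{\PP}$ case. By \eqref{window},
\begin{equation}\label{tightwindow}
\sum_{k<j\leq k'}\xi_j^s=O_{\PP}(\sqrt k)\qquad\text{as }\min(k,n/k)\to\infty .
\end{equation}

\emph{Step 2: $\nu$ has a bounded density on a half-line.} Let $I=[x,x+h)$, and put $k=\lfloor1/(4h^2)\rfloor$ and $n=\lfloor ke^x\rfloor$. As $x\to\infty$ and $h\to0$, we have $\sqrt k(Z_{k+1}-x)\leadsto\mathcal N(0,1)$ and $\sqrt k(Z_{k+1}-Z_{k'+1})\to_{\PP}1$. So the probability that $I\subset[Z_{k'+1},Z_{k+1})$ tends to $\PP(1/2<\mathcal N(0,1)<1)>0.14$.

Put $y_j=k\nu(I\cap I_j)$, which is at most $2\xi_j$ for $k<j\leq k'$. By \eqref{tightwindow}, there are $M$, $x_*$ and $h_*$ such that, for all $x\geq x_*$ and $h\leq h_*$, with probability at least $0.1$,
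\begin{equation}\label{cover}
\sum_{k<j\leq k'}y_j=k\nu(I)\qquad\text{and}\qquad\sum_{k<j\leq k'}y_j^s\leq M\sqrt k .
\end{equation}
Put $\Phi(h)=\sup_{x\geq x_*}\nu[x,x+h)/h$. By \eqref{doa}, we may assume that $\Phi(h)\leq2/h$ for $h\leq1$. If $s>1$, then \eqref{cover} and H\"older's inequality give $\Phi(h)\leq C$ for $h\leq h_*$.

Let $1/2<s<1$. Fix an integer $N$, and call $I_j$ long if $|I_j|>Nh^2$. If a given point of $I$ lies in a long $I_j$, then one of the two adjacent open intervals of length $Nh^2/2$ contains no sample point. For small $h$, this has probability at most $2e^{-N/20}$. By Fubini's theorem and Markov's inequality, we can fix $N$ and reduce $h_*$ so that, with probability above $0.95$, the long intervals carry at most half of $\nu(I)$. This event intersects the event \eqref{cover}. For the other intervals, $y_j\leq kNh^2\Phi(h^2)\leq N\Phi(h^2)$. Hence
\[
\tfrac12k\nu(I)\leq\big(N\Phi(h^2)\big)^{1-s}M\sqrt k .
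\]
Thus $\Phi(h)\leq C\Phi(h^2)^{1-s}$ for $h\leq h_*$, with some $C\geq1$. Iterating $m$ times,
\[
\Phi(h)\leq C^{1/s}\big(2h^{-2^m}\big)^{(1-s)^m}.
\]
Since $2(1-s)<1$, the right side tends to $C^{1/s}$ as $m\to\infty$. So in both cases $\Phi$ is bounded near $0$, which completes the step.

\emph{Step 3: the density tends to one.} Step 2 and $(M_1)$ give $(M_p)$ for every finite $p$. By \eqref{Mosc}, $\Osc(f^2,2s)$ holds along every intermediate sequence. So Theorem \ref{th2} upgrades $\Law(f,s)$ to \eqref{strong}, and we are in the $o_{\PP}$ case of Step 1. By \eqref{window} and \eqref{tightwindow},
\begin{equation}\label{finalwindow}
k^{-1/2}\sum_{k<j\leq k'}\xi_j^s\to_{\PP}g_s\qquad\text{as }\min(k,n/k)\to\infty .
\end{equation}
Fix a Lebesgue point $x>x_*$ of $Q'$, put $n=\lfloor ke^x\rfloor$, and let $k\to\infty$. Both $Z_{k+1}$ and $Z_{k'+1}$ are $x+O_{\PP}(k^{-1/2})$, so
\[
k'\int_{Z_{k'+1}}^{Z_{k+1}}|Q'-Q'(x)|=o_{\PP}(\sqrt k).
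\]
Also $\alpha_j\to a(x)$ uniformly for $k<j\leq k'$. By Lemma \ref{lebesgue}, the left side of \eqref{finalwindow} then tends in probability to $g_sq(x)^s$. Comparing with \eqref{finalwindow}, we see that $q(x)\to1$ as $x\to\infty$ through Lebesgue points. This is $(M_\infty)$.
\end{proof}

\section{A case study: rounded Pareto observations}

Let $X=\lceil P\rceil$, where $\PP(P>y)=y^{-1/\gamma}$ for $y\geq1$. Hill's estimator is consistent along every intermediate sequence; see \cite{MMT} for its behaviour on such lattice data. Up to an additive constant,
\[
H(x)=\log\lceil e^{\gamma x}\rceil-\gamma x\in[0,e^{-\gamma x}].
\]
Put $\vartheta_n=(k/n)^\gamma$. Within a bounded distance of $x_k$, the function $Q$ is constant on consecutive steps whose lengths and jumps are of order $\vartheta_n$.

\subsection{Consistency}
We have $\delta_j\leq Ck\vartheta_n$ for $j\leq2k$, and $\delta_j\geq C^{-1}\min(1,k\vartheta_n)$ for $k/2\leq j\leq k$. By Theorem \ref{th1}, for $f=f_\tau$, $s\neq1$ and $\tau>s-1$,
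\[
\eqref{cons}\iff k\vartheta_n\to0\iff k=o\big(n^{\gamma/(\gamma+1)}\big).
\]

\subsection{The limit law}
For $\tau=s=2$ we claim that
\begin{equation}\label{rounded}
\eqref{LNlaw}\iff k=o\big(n^{4\gamma/(4\gamma+5)}\big).
\end{equation}
In comparison, the jumps of $Q$ force $p_n\geq C^{-1}\vartheta_n$ in \cite{LN}. So (H2a) requires $k^2\vartheta_n\to0$, that is, $k=o(n^{\gamma/(\gamma+2)})$.

Each side of \eqref{rounded} implies $k\vartheta_n\to0$, which we may therefore assume. Then $\Osc(f_4,4)$ holds, and by Theorem \ref{th2} we only have to examine $\Bias(f_2,2)$. With $\Delta_j=H(Z_j)-H(Z_{j+1})$,
\[
m_k(z)-2\gamma^2k=2\gamma\sum_{j=1}^kj\,\EE_z(E_j\Delta_j)+\sum_{j=1}^kj^2\,\EE_z\Delta_j^2 .
\]
Let $z$ be admissible, and put $\bar H_j=\EE_zH(Z_j)=O(\vartheta_n)$. By independence, $\EE_z(E_jH(Z_{j+1}))=\bar H_{j+1}$. By size-biasing, $\EE_z(E_jH(Z_j))=\EE_zH(Z_j+E'/j)$, where $E'$ is an independent standard exponential variable. For $j\geq2$, the laws of $E'/j$ and $E'/(j-1)$ differ by $O(1/j)$ in total variation. Hence
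\[
\EE_z(E_j\Delta_j)=\bar H_{j-1}-\bar H_{j+1}+O(\vartheta_n/j).
\]
After summation by parts, the first sum is $O(k\vartheta_n)=o(1)$.

The second sum is $O(k^3\vartheta_n^2)$. For a lower bound, let $k/2\leq j\leq k$. With probability tending to one, $Z_j\leq x_k+2$ and $Z_j$, $Z_{j+1}$ lie in different steps of $Q$. Given $Z_{j+1}$ and the step containing $Z_j$, the point $Z_j$ is then nearly uniform on that step. So $\Delta_j$ has conditional variance of order $\vartheta_n^2$, and the second sum is of exact order $k^3\vartheta_n^2$. Thus $\Bias(f_2,2)$ holds if and only if $k^3\vartheta_n^2=o(\sqrt k)$, which is \eqref{rounded}.

\section{Technical results}\label{tech}

\subsection{Spacings and oscillations}

We keep the notation $\Delta_j=H(Z_j)-H(Z_{j+1})$, and put $Y_j=\sup_{x\in I_j}|x-x_j|$. For admissible $z$ and $j\leq k$, the definition of $\varepsilon_n$ gives
\begin{equation}\label{basic}
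\Big|\xi_j-E_j-\frac{j\Delta_j}{\alpha_j}\Big|\leq E_j(e^{\varepsilon_nY_j}-1),\qquad|\Delta_j|\leq\varepsilon_n\alpha_j(2Y_j+1)e^{\varepsilon_nY_j}.
\end{equation}
Let $N(v)=\#\{l\leq k:u_l<v\}$. Under $\PP_z$ it is binomial with parameters $k$ and $\min(v/u,1)$. Markov's inequality, applied to $N(je^{-y})$ and to $u_{j+1}$, whose mean is at most $4j$, yields
\begin{equation}\label{tail}
\PP_z(Y_j>y)\leq6e^{-y}.
\end{equation}

\begin{lemma}\label{upper}
Uniformly in admissible $z$, we have $\EE_z|\xi_j-E_j|^r\to0$ for fixed $j$ and $r>0$, and
\[
(\EE_zV_n^2)^{1/2}\leq C\sum_{i\leq u}f(i)\omega_i^s+o(A_n).
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{basic} and \eqref{tail}. These also show that all moments of $E_j(e^{\varepsilon_nY_j}-1)$ tend to zero, uniformly in $j$. So it suffices to bound the $L^2$ norm of $\sum_jf(j)|\Delta_j|^s$. The terms with $u_j<1$ contribute $o(A_n)$, by \eqref{basic}, \eqref{tail} and the bound $\PP_z(u_j<1)\leq2^j/j!$.

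Say that $j$ meets $i$ if $(u_j,u_{j+1})$ intersects $(i,i+1)$. Put $\ell_j=u_{j+1}-u_j$. Each $j$ meets at most $\ell_j+2$ integers $i$. If $u_j\geq1$, then $|\Delta_j|$ is at most the sum of the corresponding $\omega_i$. By \eqref{weights},
\[
\sum_{j:\,u_j\geq1}f(j)|\Delta_j|^s\leq\sum_{1\leq i\leq u}f(i)\omega_i^sK_i,\qquad K_i=\sum_{j\text{ meets }i}\Big(\frac ij+\frac ji\Big)^b(\ell_j+2)^s .
\]
If $j$ meets $i$, then $\max(1,N(i))\leq j\leq N(i+1)$. By the usual binomial bounds, each of
\[
N(i+1)-N(i),\qquad N(i+1)/i,\qquad i/(1+N(i))
\]
has moments of every order bounded uniformly in $n$, $z$ and $i\leq u$. The same holds for $\max\{\ell_j:j\text{ meets }i\}$, because a subinterval of $(0,u)$ of length $v$ is empty with probability at most $e^{-v/2}$. By H\"older's inequality $\EE_zK_i^2\leq C$, and Minkowski's inequality ends the proof.
\end{proof}

\begin{lemma}\label{lower}
Let $s\neq1$ and $0<\eta<1$. There is a $\kappa>0$ such that, for large $n$ and all admissible $z$,
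\[
\PP_z\Big(V_n\wedge\Lambda_n\geq\kappa\sum_{i\leq u-2,\ \delta_i\geq\eta}f(i)\omega_i^s\Big)\geq\kappa .
\]
\end{lemma}

\begin{proof}
Let $i\leq u-2$ satisfy $\delta_i\geq\eta$. Since $\delta_i\leq2i\varepsilon_n$, such indices tend to infinity uniformly. Choose $x<y$ in $[x_{i+1},x_i]$ with $|H(y)-H(x)|\geq\omega_i/2$. Put $d=\eta/(32i)$, so that $4\alpha_id\leq\omega_i/8$. The function $t\mapsto H(t)+2\alpha_it$ is nondecreasing on $[x_{i+2},x_{i-1}]$.

If $H(y)>H(x)$, consider the intervals $[x-d,x]$ and $[y,y+d]$. If $H(y)<H(x)$, then $y-x\geq8d$, and we consider $[x,x+d]$ and $[y-d,y]$. In both cases, $|H(y')-H(x')|\geq\omega_i/4$ for all $x'$ in the first interval and $y'$ in the second.

The images of the two intervals under $t\mapsto ne^{-t}$ are disjoint, lie in $(i-1,i+2)$, and have length at least $\eta/64$. Consider the event that each image contains exactly one of $u_1,\dots,u_k$, and that $(i-1,i+2)$ contains no other. Its probability is at least
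\[
k(k-1)\Big(\frac\eta{64u}\Big)^2\Big(1-\frac3u\Big)^{k-2},
\]
which is bounded below. Call the two points $u_j$ and $u_{j+1}$. Given the event, $j-1$ is binomial with parameters $k-2$ and $(i-1)/(u-3)$. So $i/4\leq j\leq4i$ with conditional probability at least $1/2$. Let $G_i$ be the event that all this happens. Then $\PP_z(G_i)\geq\kappa_1$, where $\kappa_1>0$ depends only on $\eta$.

On $G_i$ we have $E_j\leq13$ and $Y_j\leq2$. By \eqref{basic}, for large $n$,
\[
|\xi_j-E_j|\geq\delta_i/32-13(e^{2\varepsilon_n}-1)\geq\delta_i/40 .
\]
Since $s\neq1$, the ratio $|t^s-1-s(t-1)|/|t-1|^s$ is bounded away from zero on $\{t\geq0:|t-1|\geq\eta/520\}$. Apply this with $t=\xi_j/E_j$. On $G_i$, the $j$-th terms of $V_n$ and of $\Lambda_n$ are then both at least a constant multiple of $w_i\delta_i^s=f(i)\omega_i^s$. A given $j$ arises from at most three values of $i$. Hence
\[
V_n\wedge\Lambda_n\geq\kappa_2\sum_{i\leq u-2,\ \delta_i\geq\eta}f(i)\omega_i^s1_{G_i}.
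\]
Finally, a variable with values in $[0,M]$ and mean at least $\kappa_1M$ is at least $\kappa_1M/2$ with probability at least $\kappa_1/2$.
\end{proof}

\subsection{The linear term}

The next lemma uses no property of $F$ beyond \eqref{doa}.

\begin{lemma}\label{linear}
For every $c>0$, uniformly in $z\in W_c$,
\[
\EE_z\sum_{j=1}^kw_jE_j^{s-1}(\xi_j-E_j)=o(A_n).
\]
\end{lemma}

\begin{proof}
Put $e_j=\EE_z(E_j^{s-1}\xi_j)-g_s$. On a block $m\leq j\leq2m$, the supremum and the total variation of $w_j$ are $O(w_m)$. The sum of $mw_m$ over dyadic $m\leq k$ is $O(A_n)$. By summation by parts, it is enough to prove that
\[
\frac1m\sum_{j=m}^{m'}e_j\to0
\]
for arbitrary sequences $z\in W_c$ and $1\leq m\leq m'\leq\min(2m,k)$. Fix $p>1$ with $p(s-1)>-1$. If $m$ is bounded, the claim follows from H\"older's inequality and Lemma \ref{upper}, since $E_j^{s-1}\in L^p$. Passing to a subsequence, we may thus assume that $m\to\infty$ and $m'/m\to\ell\in[1,2]$.

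For $x=x_m+y\geq z$, put $v=me^{-y}$ and $J=N(v)$. Then $x\in I_j$ exactly when $J=j$. By Fubini's theorem,
\begin{equation}\label{kernel}
\frac1m\sum_{j=m}^{m'}\EE_z(E_j^{s-1}\xi_j)=\int\psi_n(x-x_m)\,\nu(dx),
\end{equation}
where $\psi_n(y)=0$ if $x<z$, and otherwise
\[
\psi_n(y)=\EE_z\Big(\frac{J\,a(x)}{m\,\alpha_J}\,E_J^{s-1};\ m\leq J\leq m'\Big).
\]

We first dominate $\psi_n$. On $\{m\leq J\leq m'\}$, write $E_J=J(Z_J-x)+J(x-Z_{J+1})$. Given $J$, the first term is standard exponential. The second lies between $0$ and $2e^y(u_{J+1}-v)$, and $\PP_z(u_{J+1}-v>t)\leq e^{-t/2}$. So the variable averaged in $\psi_n(y)$ has $L^p$ norm at most $Ce^{(s+1)|y|}$. For each fixed $r$ and large $m$, Chernoff's bounds give $\PP_z(m\leq J\leq2m)\leq C_re^{-r|y|}$. By H\"older's inequality, $\psi_n(y)\leq Ce^{-|y|}$.

Now let $y_n\to y$. Since $k/u\to1$, we have $J/m\to_{\PP}e^{-y}$ as long as $x\geq z$. So $\psi_n(y_n)\to0$ if $y\notin[-\log\ell,0]$. If $-\log\ell<y<0$, then $v\to\infty$ and $u-v\to\infty$. The points $u_l-v$ then converge to a unit rate Poisson process on the line. Hence $E_J=J\log(u_{J+1}/u_J)$ converges in law to a sum of two independent standard exponential variables, whose moment of order $s-1$ is $g_s$. By the $L^p$ bound, $\psi_n(y_n)\to g_se^{-y}$.

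The measures $\nu(x_m+\cdot)$ converge vaguely to $\lambda$, and unit intervals to the right of $z$ have $\nu$-measure at most $2$. So \eqref{kernel} tends to
\[
g_s\int_{-\log\ell}^0e^{-y}\,dy=g_s(\ell-1).
\]
This is also the limit of $g_s(m'-m+1)/m$, which proves the claim.
\end{proof}

\subsection{Two deterministic inequalities}

\begin{lemma}\label{delete}
Let $p\in\{1,2\}$. For every $\eta>0$ there is a constant $C_\eta$ such that, for large $n$,
\[
\sum_{i=1}^k|R-R^{(i)}|^p\leq\sum_{j=1}^kw_j^p\left(\eta E_j^{ps}+C_\eta|\xi_j-E_j|^{ps}\right).
\]
\end{lemma}

\begin{proof}
Put $\phi_j(I)=f(j)\{\mu(I)^s-\alpha_j^s|I|^s\}$, so that $R=\sum_{j\leq k}\phi_j(I_j)$. Deleting $Z_i$ merges $I_{i-1}$ with $I_i$ and lowers all later indices by one. Thus
\[
R-R^{(i)}=\phi_{i-1}(I_{i-1})+\phi_i(I_i)-\phi_{i-1}(I_{i-1}\cup I_i)+\sum_{i<j\leq k}(\phi_j-\phi_{j-1})(I_j),
\]
where the terms with $\phi_0$ are absent. Let $\zeta_0=0$ and $\zeta_j=w_j(\eta E_j^s+C_\eta|\xi_j-E_j|^s)$, with $C_\eta$ from \eqref{elem}. Then $|\phi_j(I_j)|\leq\zeta_j$. Below, $C$ does not depend on $\eta$, and $n$ is so large that $\varepsilon_n+C_\eta\varepsilon_n^s\leq\eta$.

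For $I=I_{i-1}\cup I_i$ we have
\[
\mu(I)-\alpha_{i-1}|I|=\frac{\alpha_{i-1}}{i-1}(\xi_{i-1}-E_{i-1})+\frac{\alpha_i}i(\xi_i-E_i)+\frac{\alpha_i-\alpha_{i-1}}iE_i .
\]
Since $|\alpha_{i-1}/\alpha_i-1|\leq C\varepsilon_n/i$, \eqref{elem} gives $|\phi_{i-1}(I)|\leq C(\zeta_{i-1}+\zeta_i)$. Next,
\[
(\phi_j-\phi_{j-1})(I_j)=\Big(1-\frac{f(j-1)}{f(j)}\Big)\phi_j(I_j)+f(j-1)(\alpha_{j-1}^s-\alpha_j^s)|I_j|^s .
\]
By the regularity of $f$, this is at most $C\zeta_j/j$ in absolute value. Therefore
\[
|R-R^{(i)}|\leq C\Big(\zeta_{i-1}+\zeta_i+\sum_{i<j\leq k}\zeta_j/j\Big).
\]
The Hardy--Copson inequality \cite[Theorem 331]{HLP} states that
\[
\sum_i\Big(\sum_{j\geq i}\zeta_j/j\Big)^p\leq p^p\sum_j\zeta_j^p ;
\]
for $p=1$ it is an identity. Hence $\sum_i|R-R^{(i)}|^p\leq C\sum_j\zeta_j^p$. Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lebesgue}
Let $s\geq1/2$ and $k<k'<n$. Let $\beta\in[0,M]$, and let $\varphi$ be measurable with values in $[0,M]$ on $[Z_{k'+1},Z_{k+1}]$. Then
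\[
\sum_{k<j\leq k'}\Big|\Big(j\int_{I_j}\varphi\Big)^s-\beta^sE_j^s\Big|\leq C_{M,s}\Big(\sum_{k<j\leq k'}E_j^{2s-1}\Big)^{1/2}\Big(k'\int_{Z_{k'+1}}^{Z_{k+1}}|\varphi-\beta|\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\bar\varphi_j$ be the average of $\varphi$ over $I_j$. The function $t\mapsto t^s$ is H\"older continuous of order $1/2$ on $[0,M]$. So the $j$-th term on the left is
\[
E_j^s|\bar\varphi_j^{\,s}-\beta^s|\leq CE_j^{s-1/2}\big(E_j|\bar\varphi_j-\beta|\big)^{1/2}\leq CE_j^{s-1/2}\Big(j\int_{I_j}|\varphi-\beta|\Big)^{1/2}.
\]
Sum over $j$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
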